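# SeedSwap: Almost Exact Influence Maximization in Polynomial Time on Undirected Planar and Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TipTop algorithm of Li, Smith, Dinh and Thai finds $(1-\epsilon)$-optimal seed sets by solving an integer program, which takes exponential time in the worst case. We show that polynomial time suffices on large classes of networks. We consider independent cascades with symmetric edge probabilities, arbitrary node benefits, an arbitrary set of candidate seeds, and a budget of $k$ seeds. For every fixed $\epsilon$, a greedy phase followed by local search is $(1-\epsilon)$-optimal on every such network that is planar or excludes a fixed minor. The probabilities and the lengths of cascades are unrestricted. The same holds on disk graphs and string graphs whose edge probabilities are bounded below by a constant. It also holds on arbitrary undirected topologies if any two candidates influence each other with probability at most $\eta(\epsilon)/k$. The proof shows that rare, valuable cascades contribute an almost concave term to the objective, so separators only need to handle the cascades that occur often.

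## I. Introduction

Influence Maximization (IM) asks for $k$ seed users whose cascade reaches as many users as possible in expectation [1]. In its targeted form, each user carries a benefit. Greedy algorithms achieve the ratio $1-1/e-\epsilon$.

Li, Smith, Dinh and Thai [2] asked for solutions that are almost exact. Their algorithm TipTop achieves $1-\epsilon$, but its running time bound contains the factor $2^n$. No polynomial bound can be expected on all networks, since IM is APX-hard even on undirected graphs [3]. This leaves the question of which networks admit almost exact solutions in polynomial time. The published approximation schemes that we know for independent cascades are confined to trees.

Planar networks are the natural next case, and they present two difficulties. First, cascades are not local. Most of the benefit may come from cascades that have tiny probability and cross the whole network, so cutting the network into pieces can destroy the objective. Second, the objective averages over exponentially many sample graphs. The interactions between seeds have a planar structure in each sample, but an average of planar structures can be an expander.

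We overcome both difficulties for *symmetric* networks, in which $p_{uv}=p_{vu}$. Our contributions are the following.

- We give a randomized polynomial-time approximation scheme for targeted IM with $k$ seeds on symmetric networks that exclude a fixed minor (Theorem 1). Together with [3], this shows that a minor-closed class of undirected topologies admits such a scheme exactly when it is not the class of all graphs, unless NP $\subseteq$ BPP.
- The same theorem covers dense geometric networks, such as disk graphs, provided that the edge probabilities are bounded below.
- We prove an exchange theorem for symmetric networks of any topology (Theorem 3). It reduces the analysis of local search to a partition problem in which benefits play no role. One consequence is that single swaps are almost exact when the candidates are weakly linked to each other (Theorem 2).

These results do not cover the asymmetric probabilities or the nonuniform seed costs allowed in [2]. The constants are very large, and we make no claim about practical running time.

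**Organization.** Section II reviews related work. Section III defines the model. Section IV presents the algorithm and its guarantees. Section V proves the connection inequalities that we need, and Section VI proves the guarantees. Section VII concludes.

## II. Related Work

**Influence Maximization.** Kempe, Kleinberg and Tardos [1] proved the greedy ratio. Reverse influence sampling [4] made the greedy algorithm scalable, and it now runs in nearly linear time for every budget [5], [6]. On undirected graphs, Khanna and Lucier [7] showed that greedy achieves $1-1/e+c$ for a small constant $c>0$. Schoenebeck and Tao [3] proved APX-hardness there.

**Restricted topologies.** Approximation schemes are known for trees and arborescences [8], [9]. On graphs of bounded treewidth, the greedy algorithm can be executed exactly, while finding an optimum is NP-hard already at treewidth one [10].

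**Local search.** Proving approximation schemes by separating an exchange graph goes back to Mustafa and Ray [11] and Chan and Har-Peled [12]. Chaplick, De, Ravsky and Spoerhase [13] adapted the method to maximum coverage using balanced swaps. We follow this plan, with Lee's separator theorem [14]. The new difficulty is that the exchange graph of our objective may have no small separators.

**Percolation.** We use the inequalities of van den Berg and Kesten [15] and of van den Berg, Häggström and Kahn [16]. Gladkov [17] derives connection inequalities from cluster explorations, and Gladkov and Pak [18] study the randomized depth-first search used below. An inequality of the form of Lemma 3, with exponent $1/3$, appears in [19, Lemma 2.1] together with the two-colouring device. We include a proof of the version that we need and do not claim it as new.

## III. Models and Problem Definitions

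A *network* is a finite undirected graph $G=(V,E)$ with $n$ nodes, a probability $p_e$ on each edge, and a benefit $b(t)\ge0$ on each node. In a *sample graph*, each edge $e$ is *live* independently with probability $p_e$. The connected components of the sample graph are its *clusters*.

We write $C(A)$ for the union of the clusters that meet $A$, and $A\leftrightarrow B$ if $C(A)$ meets $B$. In the Independent Cascade model with symmetric probabilities, the set activated by $S$ has the law of $C(S)$ [1], [7]. The benefit of $S$ and the marginal benefit of a node $v$ are

$$\mathbb B(S)=\sum_{t\in V}b(t)\Pr[t\leftrightarrow S],\qquad \mathbb B(v\mid S)=\mathbb B(S\cup\{v\})-\mathbb B(S).$$

The function $\mathbb B$ is monotone and submodular.

**Definition 1 (Targeted IM).** Given a network, a candidate set $V_0\subseteq V$ and an integer $k\le|V_0|$, find $S\subseteq V_0$ with $|S|\le k$ that maximizes $\mathbb B(S)$. The optimum is denoted $OPT$.

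Classical IM is the case $V_0=V$ and $b\equiv1$.

**Definition 2 (Spatial network).** Let $h\in\mathbb N$ and $p_0\in(0,1]$. A network is *$(h,p_0)$-spatial* if there are a host graph with no $K_h$ minor and, for each $v\in V$, a nonempty connected set $R_v$ of host vertices, such that:

1. $R_u\cup R_v$ is connected for every edge $uv\in E$;
2. if $u\ne v$ and $R_u\cap R_v\neq\emptyset$, then $uv\in E$ and $p_{uv}\ge p_0$.

A $K_h$-minor-free network with *arbitrary* probabilities is $(h,1)$-spatial: take the network as its own host and $R_v=\{v\}$. Disk graphs and string graphs are intersection graphs of connected sets in a planar host [14]. They are therefore $(5,p_0)$-spatial when all probabilities are at least $p_0$. Some lower bound is needed for these classes, because complete graphs are disk graphs.

We often use the *Markov property*: given $C(A)$, the edges with both ends outside $C(A)$ are independent and keep their probabilities. We also use four published results.

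**Fact 1 [15].** For disjoint $A,B$, the probability that there are $j$ edge-disjoint live paths from $A$ to $B$ is at most $\Pr[A\leftrightarrow B]^j$.

**Fact 2 [16, Theorem 2.1].** Condition on $A\not\leftrightarrow B$. An increasing function of the live edges in $C(A)$ and an increasing function of the live edges in $C(B)$ then have nonpositive covariance.

**Fact 3 [14].** For every $h$ there is $c_h$ with the following property. Consider the intersection graph of a family of connected vertex sets in a $K_h$-minor-free graph. If it has $m\ge1$ edges, then deleting at most $c_h\sqrt m$ vertices leaves components that each contain at most $2/3$ of its vertices.

**Fact 4 [20].** Two-terminal network reliability has a fully polynomial randomized approximation scheme.

By Fact 4, $\mathbb B(S)$ can be estimated within relative error $\xi$ in time polynomial in the input size and $1/\xi$. For classical IM, plain sampling suffices.

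## IV. SeedSwap: A Polynomial-Time $(1-\epsilon)$-Optimal Solution

### A. Algorithm overview

SeedSwap spends a small part of its budget greedily. This ensures that no remaining candidate has a large marginal benefit. It then improves the other seeds by swaps of bounded size.

**Algorithm 1: SeedSwap**

*Input:* an instance of Targeted IM, $\epsilon\in(0,1/5)$, and a swap size $r$. Each $\hat{\mathbb B}$ is an estimate of $\mathbb B$ with relative error $\xi=\epsilon/(10k)$.

1. If $k<1/\epsilon$, try all seed sets and return the one with the largest estimate.
2. Start with $S_0=\emptyset$. Repeat $\lceil\epsilon k\rceil$ times: add a new candidate $v$ that maximizes $\hat{\mathbb B}(S_0\cup\{v\})$.
3. Let $L$ be any set of $k-|S_0|$ other candidates.
4. While replacing at most $r$ members of $L$ by equally many unused candidates multiplies $\hat{\mathbb B}(S_0\cup L)$ by more than $1+\epsilon/k$, make such a replacement.
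5. Return $S_0\cup L$.

The algorithm does not need the host graph of Definition 2.

### B. Guarantees

**Theorem 1 (Main theorem).** For every $\epsilon\in(0,1/5)$, $h$ and $p_0$ there is an $r$ such that, on every $(h,p_0)$-spatial network, SeedSwap returns $k$ seeds of benefit at least $(1-5\epsilon)OPT$ with probability at least $1-1/n$. For fixed $\epsilon,h,p_0$, it runs in polynomial time.

**Theorem 2.** For every $\epsilon\in(0,1/5)$ there is $\eta>0$ such that the same conclusion holds, with $r=1$, on every network in which $\Pr[u\leftrightarrow v]\le\eta/k$ for all distinct candidates $u,v$.

Symmetry matters in both statements. In the directed encoding of maximum coverage [1], no candidate reaches another, yet the ratio $1-1/e$ is hard to beat.

Local search can also fail on a directed tree. Let a hub have sure arcs to nodes $t_1,\dots,t_k$ of benefit 1. Let candidate $l_i$ have a sure arc to $t_i$. Let candidates $o_1,\dots,o_k$ each have benefit $1/2$ and an arc of probability $2/k$ to the hub. All other benefits are zero. For small $\epsilon$ and large $k$, the greedy phase takes $o$-nodes, and completing them with $l$-nodes is a local optimum of value at most $k$. Taking all $o$-nodes gives more than $1.36k$.

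## V. Connection Inequalities

The lemmas in this section hold in every network.

### A. Overlaps are almost positive semidefinite

To *explore from* a node $x$, repeatedly reveal an unrevealed edge that leaves the set reached from $x$ so far. The process ends when $C(x)$ is known.

For a function $Y$ of the sample graph, the conditional expectations of $Y$ along the exploration form a martingale. When an edge $e$ is about to be revealed, let $\partial Y$ be the conditional expectation with $e$ live minus that with $e$ dead. The increments of two such martingales at this step have conditional covariance

$$p_e(1-p_e)\,\partial Y\,\partial Y'. \tag{1}$$

**Lemma 1.** Let $u$ be a node and $W,B$ sets of nodes. Put $X=\mathbf 1[u\leftrightarrow B]$, $Y=|W\cap C(B)|$ and $D=|W\cap C(u)|$. Then $\operatorname{Cov}(X,Y)\le2\sqrt{\mathbb E D^2}$.

*Proof.* Let $Y'$ count the nodes of $W$ that are connected to $B$ but not to $u$. Then $0\le Y-Y'\le D$, so $\operatorname{Cov}(X,Y-Y')\le\mathbb ED$.

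Explore from $u$. Making the current edge live changes the contribution of a node to $Y'$ only if it brings that node into $C(u)$. Hence $|\partial Y'|\le\partial D$. By (1), the final value of the martingale of $Y'$ has variance at most $\operatorname{Var}D$. The exploration determines $X$, so $\operatorname{Cov}(X,Y')\le\sqrt{\operatorname{Var}D}$. ∎

The next lemma handles rare cascades.

**Lemma 2.** Let $t$ be a node, let $U_1,U_2,\dots$ be disjoint sets, let $|\sigma_i|\le1$, and let $\delta\in(0,1)$. For each $u\in\bigcup_iU_i$, choose a set $W_u$ and put $m_u=(\mathbb E|W_u\cap C(u)|^2)^{1/2}$. Then

$$-\sum_{i\ne j}\sigma_i\sigma_j\Pr[t\leftrightarrow U_i,\ t\leftrightarrow U_j]\le\sum_i\Pr[t\leftrightarrow U_i]\Big(2\delta+\frac4\delta\sum_{u\in U_i}m_u\Big)+2\sum_{(u,v)}\Pr[t\leftrightarrow u,\ t\leftrightarrow v].$$

The last sum is over ordered pairs that lie in different sets $U_i$ and satisfy $v\notin W_u$.

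*Proof.* Delete edges of probability zero. Replace each other edge by a path of edges of probability at least $1/2$ with the same product. Connections between the original nodes keep their joint law.

Explore from $t$. Put $X_u=\mathbf 1[t\leftrightarrow u]$ and $A_i=\mathbf 1[t\leftrightarrow U_i]$. Let $H_i$ be the martingale of $A_i$, and let $\tau_i$ be the first time at which $H_i\ge\delta$. By the maximal inequality,

$$\Pr[\tau_i<\infty]\le\mathbb EA_i/\delta. \tag{2}$$

If $\tau_i=0$, put $M_i=0$. Otherwise let $M_i$ be the final value of $H_i$ stopped at $\tau_i$. One step at most doubles $H_i$, so $M_i\le2\delta$ and $\mathbb EM_i^2\le2\delta\,\mathbb EA_i$. Since $(\sum_i\sigma_iM_i)^2\ge0$,

$$-\sum_{i\neq j}\sigma_i\sigma_j\mathbb E[M_iM_j]\le2\delta\sum_i\mathbb EA_i. \tag{3}$$

It remains to compare $\mathbb E[M_iM_j]$ with $\mathbb E[A_iA_j]$. For $u\in U_i$, define

$$e(u,v)=\begin{cases}\mathbb E[X_uX_v]&\text{if }\tau_i=0,\\ \mathbb E\big[\mathbf 1[\tau_i<\infty]\operatorname{Cov}_{\tau_i}(X_u,X_v)\big]&\text{otherwise,}\end{cases}$$

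where $\operatorname{Cov}_{\tau_i}$ is conditioned on the exploration up to $\tau_i$. We claim that, for $i\ne j$,

$$0\le\mathbb E[A_iA_j]-\mathbb E[M_iM_j]\le\sum_{u\in U_i,\,v\in U_j}\big(e(u,v)+e(v,u)\big). \tag{4}$$

If $\tau_i=0$ or $\tau_j=0$, this is a union bound. Otherwise, the difference is the expected sum of $p_e(1-p_e)\partial A_i\partial A_j$ over the steps after $\min(\tau_i,\tau_j)$. We have $0\le\partial A_i\le\sum_{u\in U_i}\partial X_u$. Summing separately over the steps after $\tau_i$ and the steps after $\tau_j$ gives (4).

For $v\notin W_u$, we use $e(u,v)\le\mathbb E[X_uX_v]$. For the other nodes, we claim that

$$\sum_{v\in W_u\cap\bigcup_{j\ne i}U_j}e(u,v)\le2m_u\Pr[\tau_i<\infty]. \tag{5}$$

If $\tau_i=0$, the left side is at most $\mathbb E|W_u\cap C(u)|\le m_u$.

Otherwise, let $B$ be the set reached at time $\tau_i$. Nodes of $B$ contribute no covariance. Delete $B$, and let each unrevealed edge that entered $B$ end in a new leaf of its own. For $v\notin B$, the variable $X_v$ now indicates a connection to these leaves. On the original nodes, the cluster of $u$ in this network is stochastically smaller than $C(u)$. Lemma 1 therefore bounds the sum of the conditional covariances by $2m_u$, which proves (5).

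Combining (2)–(5) proves the lemma. ∎

### B. Clear paths

We next show that a cascade which avoids a set of seeds usually travels along paths which that set had a fair chance of missing. For a set $S$, let $\operatorname{rk}(S)$ be $|S|$ minus the number of clusters that meet $S$.

**Lemma 3.** For every set $S$ and every node $z\notin S$,

$$\mathbb E\big[2^{-\operatorname{rk}(S)}\mathbf 1[z\not\leftrightarrow S]\big]\le\Pr[z\not\leftrightarrow S]^{1/4}\;\mathbb E\,2^{-\operatorname{rk}(S)}.$$

*Proof.* Write the claim as $x\le\varphi^{1/4}\pi$. We allow multigraphs and induct on the number of edges. If $z$ has no neighbour, equality holds. Otherwise, choose an edge $e=zy$ and regard $x,\varphi,\pi$ as functions of $p=p_e$.

The claim holds at $p=0$, by deleting $e$. It holds at $p=1$, by contracting $e$, or trivially if $y\in S$. We may assume $x(0)>0$. Write $x(p)=x(0)(1-d_xp)$, and define $d_\varphi$ and $d_\pi$ likewise. All three numbers lie in $[0,1]$.

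**Claim:** $d_\pi\le d_x/2$.

Work in the network without $e$. Colour each node of $S$ red or blue uniformly, and condition on no cluster containing both colours. Call the resulting law $Q$. It weights sample graphs by $2^{-\operatorname{rk}(S)}$. Give each node the colour of its cluster, and call it *free* if its cluster misses $S$. By the symmetry of the colours,

$$d_\pi=\tfrac12Q[z\leftrightarrow S,\ y\leftrightarrow S,\ z\not\leftrightarrow y]=2Q[z\text{ red},\ y\text{ blue}],\qquad d_x=2Q[y\text{ blue}\mid z\text{ free}].$$

To compare these, join each node of $S$ to two new nodes $a$ (red) and $a'$ (blue) by edges of probability $\theta$, and condition on $a\not\leftrightarrow a'$. As $\theta\to1$, this law tends to $Q$. By Fact 2, given $a'\not\leftrightarrow\{a,z\}$, the events $y\leftrightarrow a'$ and $z\leftrightarrow a$ are negatively correlated. In the limit,

$$Q[z\text{ red},\ y\text{ blue}]\le Q[z\text{ red}]\;Q[y\text{ blue}\mid z\text{ free}].$$

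Since $Q[z\text{ red}]\le1/2$, the claim follows.

Suppose now that the lemma fails for some $p$, and put $F=\ln x-\ln\pi-\frac14\ln\varphi$. If $x(1)=0$, then also $\varphi(1)=0$, and $F\to-\infty$ as $p\to1$. So in all cases $F$ has a positive maximum inside $(0,1)$.

At this maximum put $u_x=d_x/(1-d_xp)$, and define $u_\pi,u_\varphi$ likewise. The condition $F'=0$ reads $u_x=u_\pi+u_\varphi/4$. The claim gives $u_\pi\le u_x/2$, so $u_\pi\le u_\varphi/4$. Therefore

$$0\ge F''=-u_x^2+u_\pi^2+\tfrac14u_\varphi^2=\tfrac3{16}u_\varphi^2-\tfrac12u_\pi u_\varphi\ge\tfrac1{16}u_\varphi^2.$$

Thus $u_\varphi=u_\pi=u_x=0$, and $F$ is constant. This contradicts $F(0)\le0$. ∎

Let $Z_0$ and $T$ be disjoint sets, and let $\beta\in(0,1)$. Let $Z_1$ contain each node of $T$ independently with probability $\beta$, and put $Z^*=Z_0\cup Z_1$. A fixed simple path $\gamma$ is *$\rho$-clear* if $\Pr[V(\gamma)\not\leftrightarrow Z^*]\ge\rho$, where the probability is over both $Z_1$ and the sample graph.

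**Lemma 4.** For every node $t$,

$$\sum_{v\in T}\Pr\big[t\leftrightarrow v,\ t\not\leftrightarrow Z^*,\ \text{no live }t\text{–}v\text{ path is }\rho\text{-clear}\big]\le\frac{2\rho^{1/4}}\beta\Pr[t\leftrightarrow Z_0\cup T].$$

*Proof.* Attach a new leaf, called an *exit*, to each node of $Z_0$ by a sure edge and to each node of $T$ by an edge of probability $\beta$. The live exit edges represent $Z^*$.

For a path $\gamma$ from $t$ to an exit, let $\varphi(\gamma)$ be the probability that $V(\gamma)$ is connected to no other exit. Put $\rho'=\rho/(1-\beta)$. Let $\mathcal A$ be the event that $t$ reaches exactly one exit and that every live path to it has $\varphi(\gamma)\le\rho'$.

By switching on the exit edge of $v$ in the $v$-th term, we see that the sum in the lemma is at most $\frac{1-\beta}\beta\Pr[\mathcal A]$. It thus suffices to show that

$$\Pr[\mathcal A]\le2\rho'^{1/4}\Pr[t\text{ reaches an exit}]. \tag{6}$$

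Replace nodes by trees of sure edges so that all degrees are at most 3 and $t$ is a leaf. Each path of the new network projects to a walk that contains an old path. So on $\mathcal A$, every live path to the exit still has $\varphi\le\rho'$.

Run a depth-first search from $t$ in the sample graph, trying the edges at each node in a uniformly random order. Stop at the first exit, and let $\Gamma$ be the path to it in the search tree.

Fix a path $\gamma$ from $t$ to an exit, and let $S$ be its interior. Delete the edges of $\gamma$ and identify all other exits into one node $z$. Compute $\operatorname{rk}(S)$ in this network, in which $\varphi(\gamma)=\Pr[z\not\leftrightarrow S]$.

Call a node of $S$ *dangerous* if live edges outside $\gamma$ connect it to an exit or to a later node of $S$. There are exactly $\operatorname{rk}(S)+\mathbf 1[z\leftrightarrow S]$ dangerous nodes. Each node of $S$ has at most one edge outside $\gamma$, so earlier nodes of $S$ cannot block such a connection. Hence, when $\gamma$ is live, we have $\Gamma=\gamma$ exactly when every dangerous node tries its next edge on $\gamma$ first. It follows that

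$$\Pr[\Gamma=\gamma]\ge\tfrac12\Pr[\gamma\text{ live}]\;\mathbb E\,2^{-\operatorname{rk}(S)},$$

$$\Pr[\Gamma=\gamma,\ t\text{ reaches only one exit}]=\Pr[\gamma\text{ live}]\;\mathbb E\big[2^{-\operatorname{rk}(S)}\mathbf 1[z\not\leftrightarrow S]\big].$$

By Lemma 3, the second probability is at most $2\varphi(\gamma)^{1/4}$ times the first. Summing over the paths with $\varphi(\gamma)\le\rho'$ gives (6). ∎

## VI. Optimality of SeedSwap

The proof has three steps. Lemma 5 partitions the seeds of two solutions so that few frequent cascades join different parts. Theorem 3 turns such partitions into improving swaps, using Lemma 2 for the rare cascades. Theorems 1 and 2 then follow from local optimality.

Fix $\beta\in(0,1/4)$ and a set $T$. Let $Z_1$ be a $\beta$-sample of $T$, as above. For distinct $u,v\in T$, define their *link*

$$\lambda(u,v)=\Pr[u\leftrightarrow v,\ u\not\leftrightarrow Z_1].$$

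An *$(\eta,q)$-partition* of $T$ has blocks of at most $q$ nodes, and the links of the ordered pairs in different blocks sum to at most $\eta|T|$. Benefits do not enter this definition.

### A. Partitioning spatial networks

**Lemma 5.** For all $\eta,\beta,h,p_0$ there is a $q$ such that every set $T$ in an $(h,p_0)$-spatial network has an $(\eta,q)$-partition.

*Proof.* We use clear paths with $Z_0=\emptyset$. Choose $\Lambda$ and $\rho$ such that

$$\max_{j>\Lambda}j(1-\beta)^j\le\eta/8,\qquad 2\rho^{1/4}/\beta\le\eta/8.$$

In each sample graph, consider the clusters that contain at most $\Lambda$ nodes of $T$. For each ordered pair of such nodes in the same cluster, select one live $\rho$-clear path between them, if there is one. Let the *mass* $\mu(\gamma)$ be the probability that $\gamma$ is selected. The total mass is at most $\Lambda|T|$.

By the choice of $\Lambda$ and by Lemma 4 with $t=u$, the link $\lambda(u,v)$ is at most the mass of the $u$–$v$ paths plus an error. These errors sum to at most $\eta|T|/4$.

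The *region* of a path is the union of the sets $R_v$ of its nodes. It is connected in the host graph. Two paths *conflict* if their regions intersect.

**Claim:** the paths that conflict with a given $\rho$-clear path $\gamma$ have total mass at most $\Delta=2\Lambda^2/(\beta p_0\rho)$.

Let $Y_1$ count the clusters that meet both $\gamma$ and $T$. Let $Y_2$ count the clusters of $G-V(\gamma)$ that meet $T$ and have an edge of probability at least $p_0$ to $\gamma$. By Definition 2, at most $\Lambda^2(Y_1+Y_2)$ selected paths conflict with $\gamma$.

Add exits as in Lemma 4, and let $Y$ be the largest number of edge-disjoint live paths from $V(\gamma)$ to exits. Fact 1 gives $\Pr[Y\ge j]\le(1-\rho)^j$, so $\mathbb EY\le1/\rho$. A cluster counted by $Y_1$ supplies such a path with conditional probability at least $\beta$. A cluster counted by $Y_2$ does so with conditional probability at least $\beta p_0$. Hence $\beta\,\mathbb EY_1\le1/\rho$ and $\beta p_0\,\mathbb EY_2\le1/\rho$, which proves the claim.

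Take $\lfloor M\mu(\gamma)\rfloor$ copies of each path, each of mass $1/M$. Choose $M$ so large that rounding loses mass at most $\eta|T|/4$. The conflict graph of the copies has maximum degree at most $M\Delta$.

Apply Fact 3 recursively until every component has at most $BM\Delta$ vertices. A component with $s$ vertices loses at most a fraction $c_h\sqrt{M\Delta/s}$ of them, and sizes shrink by a factor $2/3$ at each level. The total fraction deleted is therefore at most $6c_h/\sqrt B$. Choose $B$ so that $6c_h\Lambda/\sqrt B\le\eta/4$.

Join two nodes of $T$ if they are the ends of a surviving copy, and take the resulting components as blocks. Paths with a common end conflict, so each block carries surviving mass at most $B\Delta$.

Finally, split every block of more than $q=\lceil4B\Delta/\eta\rceil$ nodes into singletons. There are at most $|T|/q$ such blocks, so this cuts mass at most $\eta|T|/4$. The four losses add up to at most $\eta|T|$. ∎

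### B. The exchange theorem

**Theorem 3.** For every $\beta\in(0,1/4)$ and every function $q:(0,1]\to\mathbb N$, there are $\eta_0>0$ and $r$ with the following property. In any network, let $Z_0,L,O$ be disjoint sets with $|L|=|O|$, and put $T=L\cup O$. Suppose that, for some $w>0$ and $N\ge|T|$,

- $\mathbb B(v\mid Z_0)\le w$ for all $v\in T$;
- $\mathbb B(Z_0\cup T)\le wN$;
- $T$ has an $(\eta,q(\eta))$-partition for every $\eta\in[\eta_0,1]$.

Then $T$ has a partition into blocks $P_i$ with $|P_i\cap L|=|P_i\cap O|\le r$ such that the swap gains $g_i=\mathbb B(Z_0\cup(L\triangle P_i))-\mathbb B(Z_0\cup L)$ satisfy

$$\mathbb B(Z_0\cup O)-\mathbb B(Z_0\cup L)\le\sum_ig_i+9\beta wN.$$

If $q\equiv1$, one can take $r=1$.

*Proof.* Scale the benefits so that $w=1$. For nonempty $J\subseteq T$, put

$$\omega(J)=\sum_tb(t)\Pr[t\not\leftrightarrow Z_0,\ C(t)\cap T=J].$$

Put $Z^*=Z_0\cup Z_1$, and define the *overlap* of distinct $u,v\in T$ by

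$$\nu(u,v)=\sum_tb(t)\Pr[t\leftrightarrow u,\ t\leftrightarrow v,\ t\not\leftrightarrow Z^*].$$

Let $c=\max_jj^3(1-\beta)^j$. We have

$$\sum_J\omega(J)|J|=\sum_{v\in T}\mathbb B(v\mid Z_0)\le N. \tag{7}$$

A cluster with $j$ nodes of $T$ misses $Z_1$ with probability $(1-\beta)^j$. Hence

$$\sum_tb(t)\,\mathbb E\big[|C(t)\cap T|^3\,\mathbf 1[t\not\leftrightarrow Z^*]\big]\le cN,\qquad\mathbb E\big[|C(u)\cap T|^3\,\mathbf 1[u\not\leftrightarrow Z_1]\big]\le c. \tag{8}$$

In particular, the overlaps sum to at most $cN$.

**Step 1: choosing the partition.** Put $\delta=\beta^3/20$ and $\zeta=\beta^6/(32c)$, and choose $\rho$ with $2\rho^{1/4}/\beta=\zeta$. Starting from $K_0=1$, define $\eta^{(\ell)}=\delta/K_\ell$ and $r_\ell=q(\eta^{(\ell)})^2$, and choose $K_{\ell+1}>K_\ell$ such that

$$\frac{c\,(2r_\ell)^3}{\rho\,\delta^4\sqrt{K_{\ell+1}}}\le\zeta. \tag{9}$$

Let $\eta_0$ be the smallest $\eta^{(\ell)}$ and $r$ the largest $r_\ell$ over $\ell\le\lceil c/\delta\rceil$. These depend only on $\beta$ and $q$.

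For some $\ell$ in this range, the pairs with $K_\ell\lambda<\nu\le K_{\ell+1}\lambda$ have total overlap at most $\delta N$. Fix such an $\ell$, and call a pair *rare* if $\nu>K_{\ell+1}\lambda$. Then

$$\sum_{(u,v)\text{ rare}}\lambda(u,v)\le cN/K_{\ell+1}. \tag{10}$$

Take an $(\eta^{(\ell)},q')$-partition, where $q'=q(\eta^{(\ell)})$. The pairs that lie in different blocks and are not rare have total overlap at most

$$K_\ell\,\eta^{(\ell)}N+\delta N=2\delta N. \tag{11}$$

We now merge blocks to balance them, which preserves (11). Each block $P$ has a discrepancy $|P\cap O|-|P\cap L|\in[-q',q']$, and the discrepancies sum to zero. List the unbalanced blocks, taking a positive one whenever the partial sum is at most zero and a negative one otherwise. The partial sums stay in $(-q',q']$, so some run of at most $2q'$ consecutive blocks sums to zero. Merge this run and repeat.

We obtain blocks $P_i$ whose *halves* $L_i=P_i\cap L$ and $O_i=P_i\cap O$ have equal size at most $r_\ell$.

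**Step 2: interpolating between the solutions.** For $s\in[0,1]$, let each block independently choose $O_i$ with probability $s$ and $L_i$ otherwise. Let $Z$ be the union of $Z^*$ and the chosen halves, and put $\Phi(s)=\mathbb E\,\mathbb B(Z)$. Then

$$\Phi(s)=\mathbb B(Z_0)+\sum_J\omega(J)\Big(1-(1-\beta)^{|J|}\prod_iz_i\Big),$$

where $z_i=(1-s)\mathbf 1[J\cap L_i=\emptyset]+s\,\mathbf 1[J\cap O_i=\emptyset]$.

The product vanishes if $J$ meets both halves of some block. Otherwise it equals $s^a(1-s)^d$, where $J$ meets $a$ blocks in $L$ and $d$ blocks in $O$. By (7),

$$|\Phi'|\le N,\qquad\Phi(0)\le\mathbb B(Z_0\cup L)+\beta N,\qquad\Phi(1)\ge\mathbb B(Z_0\cup O). \tag{12}$$

Compare the coefficients of $\omega(J)$ in $\sum_ig_i$ and in $\Phi'(\beta)$. If the product vanishes, both are zero. Otherwise they are as follows.

| Case | In $\sum_ig_i$ | In $\Phi'(\beta)$, at most |
|---|---|---|
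| $a=0$ | $d$ | $d$ |
| $a=1$ | $-1$ | $-1+\beta\lvert J\rvert+2\beta d$ |
| $a\ge2$ | $0$ | $\beta d$ |

By (7) again,

$$\Phi'(\beta)\le\sum_ig_i+3\beta N. \tag{13}$$

We will show that

$$\Phi''(s)\le\beta N\quad\text{for }s\in[\beta,1-\beta]. \tag{14}$$

Together with $|\Phi'|\le N$, this gives $\Phi(1)-\Phi(0)\le\Phi'(\beta)+5\beta N$. The theorem then follows from (12) and (13).

**Step 3: the second derivative.** Fix $s\in[\beta,1-\beta]$. Let $U_i$ be the half that block $i$ did not choose. Put $\sigma_i=\beta/(1-s)$ if $U_i=O_i$, and $\sigma_i=-\beta/s$ if $U_i=L_i$. Then $|\sigma_i|\le1$. For fixed $J$, averaging over the choice of block $i$ gives

$$\mathbb E\big[\sigma_i\,\mathbf 1[J\text{ misses the chosen half and meets }U_i]\big]=-\beta z_i'.$$

The choices of different blocks are independent, so

$$\beta^2\Phi''(s)=-\sum_tb(t)\,\mathbb E\Big[\mathbf 1[t\not\leftrightarrow Z]\sum_{i\ne j}\sigma_i\sigma_j\,\mathbf 1[t\leftrightarrow U_i,\ t\leftrightarrow U_j]\Big]. \tag{15}$$

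Condition on the choices, on $Z_1$ and on $C(Z)$. By the Markov property, what remains is the network $G'=G-C(Z)$. Primes on $\Pr$ and $\mathbb E$ refer to this network.

Let $D_u$ count the nodes $v\in C(u)$ for which $(u,v)$ is rare. For $u\in T\setminus C(Z)$, put

$$m_u=(\mathbb E'D_u^2)^{1/2},\qquad w_u=\sum_tb(t)\Pr{}'[t\leftrightarrow u].$$

Set both to zero for $u\in C(Z)$. Call a block, and all of its nodes, *bad* if one of its nodes has $m_u>\delta^2/(2r_\ell)$. In every other block, $\sum_um_u\le\delta^2$.

Apply Lemma 2 in $G'$ to each $t$. For bad $u$, take $W_u=\emptyset$. For the other nodes, let $W_u$ be the set of rare partners of $u$. Summing over $t$, averaging, and using (7) and (11), we get

$$\beta^2\Phi''(s)\le6\delta N+4\delta N+2\Psi, \tag{16}$$

where

$$\Psi=\sum_{u\in T}\sum_tb(t)\,\mathbb E\big[\mathbf 1[u\text{ bad},\ t\leftrightarrow u,\ t\not\leftrightarrow Z]\;|C(t)\cap T|\big].$$

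By Cauchy–Schwarz and (8),

$$\Psi^2\le cN\sum_u\mathbb E\big[w_u\mathbf 1[u\text{ bad}]\big]. \tag{17}$$

**Step 4: bad nodes carry little benefit.** We have $\mathbb Em_u^2\le\mathbb E[D_u^2\mathbf 1[u\not\leftrightarrow Z_1]]$. Apply Cauchy–Schwarz to $D_u^2=D_u^{1/2}D_u^{3/2}$, and use (8) and (10). This gives

$$\sum_u\mathbb Em_u^2\le cN/\sqrt{K_{\ell+1}}.$$

By Markov's inequality and (9), the expected number of bad nodes is at most

$$(2r_\ell)^3\delta^{-4}\sum_u\mathbb Em_u^2\le\rho\zeta N. \tag{18}$$

We must still exclude that $w_u$ is very large just when $u$ is bad. Use $\rho$-clear paths with respect to $Z^*$, and write $w_u=w_u^{(1)}+w_u^{(2)}$. Here $w_u^{(1)}$ is the contribution of the outcomes in which some live $t$–$u$ path is $\rho$-clear.

Take a sample graph of $G$ that contains a live $\rho$-clear $t$–$u$ path. With probability at least $\rho$, this path avoids an independent copy of $C(Z_0)$. By the Markov property, the probability that some live $t$–$u$ path avoids the independent copy equals $\Pr[t\leftrightarrow u,\ t\not\leftrightarrow Z_0]$. Hence, for every $G'$,

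$$w_u^{(1)}\le\sum_tb(t)\Pr[\text{some live }t\text{–}u\text{ path in }G\text{ is }\rho\text{-clear}]\le\frac{\mathbb B(u\mid Z_0)}\rho\le\frac1\rho.$$

Since $Z\supseteq Z^*$, Lemma 4 gives

$$\sum_u\mathbb Ew_u^{(2)}\le\zeta\,\mathbb B(Z_0\cup T)\le\zeta N.$$

With (18), the sum in (17) is at most $2\zeta N$. Thus $\Psi\le\sqrt{2c\zeta}\,N=\beta^3N/4$. Substituting into (16) yields $\beta^2\Phi''(s)\le\beta^3N$, which is (14). ∎

### C. Proofs of Theorems 1 and 2

Assume that $OPT>0$ and that all estimates are accurate. The case $k<1/\epsilon$ is immediate, so let $k\ge1/\epsilon$. Then $|S_0|\le2\epsilon k$.

Some greedy step gains at most $OPT/(\epsilon k)$. By submodularity, every candidate $v$ therefore satisfies

$$\mathbb B(v\mid S_0)\le\frac{OPT}{\epsilon k}+2\xi\,OPT\le w:=\frac{2\,OPT}{\epsilon k}.$$

Let $S_0\cup\hat L$ be the output. By submodularity, an optimal solution has a subset of at most $k-|S_0|$ nodes with benefit at least $(1-2\epsilon)OPT$. Remove the members of $S_0$ from this subset, and pad it to a set $\hat O\subseteq V_0\setminus S_0$ of size $|\hat L|$.

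We apply Theorem 3 with

$$Z_0=S_0\cup(\hat L\cap\hat O),\quad L=\hat L\setminus\hat O,\quad O=\hat O\setminus\hat L,\quad N=2k,\quad\beta=\epsilon^2/36.$$

The first hypothesis holds by submodularity. The second holds because $\mathbb B(Z_0\cup T)\le2\,OPT\le wN$.

For Theorem 1, Lemma 5 supplies the third hypothesis. For Theorem 2, take $q\equiv1$ and $\eta=\eta_0/2$. All the links then sum to at most $|T|^2\eta/k\le\eta_0|T|$, so the partition into singletons works. In each case, SeedSwap is run with the $r$ of Theorem 3.

At termination, every swap of at most $r$ seeds has true gain at most $2\epsilon\,OPT/k$. There are at most $k$ blocks, and $9\beta wN=\epsilon\,OPT$. Hence

$$\mathbb B(S_0\cup\hat L)\ge\mathbb B(S_0\cup\hat O)-2\epsilon\,OPT-\epsilon\,OPT\ge(1-5\epsilon)OPT.$$

**Time complexity.** After the greedy phase, the benefit is at least $(1-2\xi)OPT/k$. Each accepted swap multiplies it by at least $1+\epsilon/(2k)$. There are thus $O(\epsilon^{-1}k\log k)$ iterations, each of which examines $n^{O(r)}$ swaps. Line 1 examines $n^{O(1/\epsilon)}$ sets. By Fact 4 and a union bound, all the estimates can be made accurate with probability at least $1-1/n$ in polynomial time. We stop the loop at the iteration bound in any case. ∎

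## VII. Conclusion

Almost exact influence maximization with $k$ seeds takes polynomial time on symmetric minor-free networks, for all edge probabilities and benefits. The same is true on disk and string graphs with probabilities bounded below, and on arbitrary symmetric networks with weakly linked candidates. Topology enters only through Lemma 5, so any other class that satisfies that lemma inherits the scheme.

Our proof gives a swap size that is doubly exponential in a power of $1/\epsilon$. It does not give a running time whose exponent is independent of $\epsilon$, and it does not extend to arbitrary seed costs or to asymmetric probabilities.
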